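# Ignoring Distant Players in Linear Quadratic Games Can Require a Radius Quadratic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural policy gradient can be scaled to a networked linear-quadratic (LQ) game by letting each agent evaluate its policy as though agents more than $\kappa$ hops away applied no control. We ask how large $\kappa$ must be for the limit to lie near the Nash equilibrium (NE), given that the equilibrium gains decay like $\psi^d$ with the graph distance $d$. The answer depends on the horizon $T$ and on the rate $\lambda$ at which the state can grow when distant controllers are switched off. The worst-case radius is $\Theta(T)$ for $\lambda<1$. It is asymptotic to $T\log T/\log(1/\psi)$ for $\lambda=1$, and to $T^2\log\lambda/\log(1/\psi)$ for $\lambda>1$. The lower bounds come from an exactly solvable game on a path, which also disproves a published horizon-free guarantee. A small change to the algorithm makes a radius of $O(T)$ sufficient for every $\lambda$.

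**Keywords:** Linear quadratic games, networked systems, natural policy gradient, Nash equilibria.

## 1. Introduction

In a networked LQ game, self-interested agents on a graph steer a common linear system. Their feedback NE solves coupled Riccati equations (Başar and Olsder, 1999). Policy gradient methods need not find it (Mazumdar et al., 2020), but Hambly et al. (2023) give conditions under which natural policy gradient does so on a finite horizon. Their iteration requires every agent to know the current policy of every other agent.

Spatial decay is the usual route to removing such requirements. It underlies scalable learning in networked Markov decision processes and games (Qu et al., 2020; Shibl and Gupta, 2024). For cooperative LQ control, deleting the blocks of the optimal gain beyond $\kappa$ hops costs exponentially little in $\kappa$, even on an infinite horizon (Shin et al., 2023; see also Olsson et al., 2024). For games on sparse graphs, Cirant and Redaelli (2024, 2026) bound the influence of distant players, and Neuman and Tuschmann (2026) approximate equilibrium actions by solving games on balls. A separate line of work studies players with wrong models of their opponents, in quadratic network games (Ferguson et al., 2026; Zhu and Han, 2026) and in learning for LQ games (Chu et al., 2026).

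The closest work is Shibl et al. (2025). In their algorithm, each agent keeps the whole plant in its model but removes the controllers of all agents beyond $\kappa$ hops. Their Theorems 7 and 8 assert errors that are exponentially small in $\kappa$, uniformly in $T$. The argument given there concerns deleting distant blocks of the equilibrium gain, which is a different operation from the one the algorithm performs.

This raises a question that, to our knowledge, has not been studied. *Granted that distant states hardly matter at equilibrium, how far away must a player be before it can be treated as passive?* Since the plant propagates disturbances by one hop per step, one might expect order $T$ hops to suffice.

We show that the worst-case error is governed by $\psi^\kappa G_T$, where

$$
G_T:=\prod_{\tau=1}^{T-1}\Gamma_\tau,\qquad \Gamma_\tau:=1+\lambda^2+\dots+\lambda^{2(\tau-1)}. \tag{1}
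$$

An agent who believes that a distant state is unattended exploits any faint influence it has over that state, with an amplification of order $\Gamma_\tau$. Its gain then forms a long-range link, which another agent exploits one step earlier. The amplifications therefore multiply. We prove a general upper bound and a matching lower bound, with the exact leading constant of the radius for $\lambda\ge1$. We then remove the factor $G_T$ by tapering each agent's model.

Section 2 describes the model. Section 3 contains the bounds and the modified algorithm. Section 4 evaluates the lower bound numerically, and Section 5 concludes.

**Notation:** Matrices are partitioned into blocks $M(i,j)$ indexed by agents, and $\|\cdot\|$ is the Euclidean or spectral norm. The graph distance is $d(i,j)$, and $\mathcal N_i^\kappa=\{j:d(i,j)\le\kappa\}$. A matrix has bandwidth one if $M(i,j)=0$ whenever $d(i,j)>1$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\kappa$, on $T$, or on the number of agents.

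## 2. Model

### 2.1. Networked Linear-Quadratic Games

The agents are the nodes of a finite connected graph, and each owns a block of the state. The dynamics and the cost of agent $i$ are

$$
x_{t+1}=Ax_t+\sum_jB^ju^j_t+w_t,\qquad
J^i=\mathbb E\Big[\sum_{t=0}^{T}x_t^\top Q^ix_t+\sum_{t=0}^{T-1}(u^i_t)^\top R^iu^i_t\Big].
$$

The vectors $x_0,w_0,w_1,\dots$ are independent centered Gaussians, with covariance $\Sigma_0$ for $x_0$ and $W$ for each $w_t$. Policies have the form $u_t^i=-K^i_tx_t$. The matrix $K_t$ has block rows $K_t^i$, and $B$ has block columns $B^j$.

**Assumption 1** *There are $D,\nu,L\ge1$ such that $\sum_j(1+d(i,j))^{-D}\le\nu$ for all $i$. The matrices $A$, $B$ and $Q^i$ have bandwidth one and blocks of norm at most $L$. Further, $Q^i\succeq I/L$ and $I/L\preceq R^i\preceq LI$.*

For $\theta\in(0,1]$ we use a norm of the type introduced by Jaffard (1990):

$$
|M|_\theta:=2^{D+1}\nu\,\max_{i,j}\,(1+d(i,j))^D\,\theta^{-d(i,j)}\|M(i,j)\|,\qquad |M|:=|M|_1 .
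$$

It is submultiplicative, because for every $l$ one of $d(i,l)$ and $d(l,j)$ is at least $d(i,j)/2$. It is invariant under transposition, and it dominates $\|M\|$ by the Schur test. It can also be bounded one block row at a time, which matters because different agents use different models.

### 2.2. Natural Policy Gradient with Passive Distant Agents

Algorithm 1 is that of Shibl et al. (2025), with the time and summation indices written out.

> **Algorithm 1.** Fix a radius $\kappa$ and a step size $\eta$. At each iteration, every agent $i$ sets $P^i_T=Q^i$ and computes, for $t=T-1,\dots,0$,
> $$F^i_t=A-\sum_{j\in\mathcal N_i^\kappa}B^jK^j_t, \tag{2}$$
> $$P^i_t=Q^i+(K^i_t)^\top R^iK^i_t+(F^i_t)^\top P^i_{t+1}F^i_t,\qquad E^i_t=R^iK^i_t-(B^i)^\top P^i_{t+1}F^i_t .$$
> All gains are then updated by $K^i_t\leftarrow K^i_t-2\eta E^i_t$.

Stacking the rows $E^i_t$ gives $E_t=\Phi_tK_t-Y_t$, where

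$$
\Phi_t(i,j)=\mathbf 1_{i=j}R^i+\mathbf 1_{j\in\mathcal N_i^\kappa}(B^i)^\top P^i_{t+1}B^j .
$$

Both $\Phi_t$ and $Y_t$ are polynomials in the later gains $K_{t+1},\dots,K_{T-1}$.

**Definition 1** *A $\kappa$-equilibrium is a profile $K^\kappa$ at which $E_t=0$ for all $t$.*

Every limit of Algorithm 1 is a $\kappa$-equilibrium. For $\kappa=\infty$, the equations are the coupled Riccati equations of the NE $K^*$. We write $\Phi^*_t$ for the corresponding matrices and set $F_t^*=A-BK^*_t$.

**Lemma 2** *If every $I-2\eta\Phi_t$ has spectral radius less than one at a $\kappa$-equilibrium, then that $\kappa$-equilibrium is unique, and Algorithm 1 converges to it linearly from any initial profile.*

**Proof** Each $\Phi_t$ is invertible, so uniqueness follows by backward induction. Suppose the gains after time $t$ converge linearly. The error in $K_t$ is then multiplied at each iteration by $I-2\eta\Phi_t+o(1)$ and receives a geometrically vanishing input. It converges linearly in any norm for which $I-2\eta\Phi_t$ is a contraction. ∎

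### 2.3. Assumptions on the Equilibrium

We grant that the NE is spatially decaying, stabilizing, and found by the full-information iteration.

**Assumption 2** *There are $\psi,\alpha\in(0,1)$ such that $\|K^*_t(i,j)\|\le L\psi^{d(i,j)}$ and, for all admissible $t$ and $s\ge1$,*

$$
|F^*_{t+s-1}\cdots F^*_t|\le L\alpha^s,\qquad |(I-2\eta\Phi_t^*)^s|\le L\alpha^s .
$$

**Assumption 3** *There is $\lambda>0$ such that, for every agent and every radius, the matrices (2) evaluated at $K^*$ satisfy $|F^i_{t+s-1}\cdots F^i_t|\le L\lambda^s$ for $s\ge1$.*

The first two assumptions imply Assumption 3 for some $\lambda$, so its role is to name the growth rate.

Little is lost by using $|\cdot|$ here. Suppose a product of $s$ factors, each bounded in some $|\cdot|_\theta$ with $\theta<1$, has spectral norm at most $L\lambda^s$. Its blocks are then at most $\min\{L\lambda^s,C^s\theta^{d(i,j)}\}$, so its norm $|\cdot|$ is at most $C(1+s)^D\lambda^s$.

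## 3. Analysis and Proposed Algorithm

### 3.1. A Sufficient Radius

**Theorem 3** *Let Assumptions 1–3 hold and fix $\Psi\in(\psi,1)$. There is $C_0$, depending only on $\Psi$, $\eta$ and the constants in the assumptions, with the following property. If*

$$
\epsilon_\kappa:=C_0^T\,G_T\,\Psi^\kappa\le1,
$$

*then there is a unique $\kappa$-equilibrium, Algorithm 1 converges to it linearly from any initial profile, and*

$$
\max_t\|K^\kappa_t-K^*_t\|\le\epsilon_\kappa,\qquad
|J^i(K^\kappa)-J^i(K^*)|\le\epsilon_\kappa\operatorname{Tr}(\Sigma_0+TW).
$$

*If $|A|_\Psi$ and all $|K^*_t|_\Psi$ are at most a sufficiently small constant $a$, one may take $\epsilon_\kappa=C_0\Psi^\kappa$ instead.*

The proof rests on the following estimate.

**Lemma 4** *Let $\tau=T-t$. If $K_t=K_t^*$ and $\Delta:=\sum_{s>t}|K_s-K^*_s|\le1$, then*

$$
|E_t|+|\Phi_t-\Phi^*_t|\le\rho+C\,\Gamma_\tau\Delta,\qquad \rho:=C^T\Psi^\kappa .
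$$

**Proof** Write $F^i_{s:t}=F^i_{s-1}\cdots F^i_t$, with $F^i_{t:t}=I$. Then

$$
P^i_{t+1}=\sum_{s=t+1}^{T}(F^i_{s:t+1})^\top\big(Q^i+\mathbf 1_{s<T}(K_s^i)^\top R^iK^i_s\big)F^i_{s:t+1}. \tag{3}
$$

First take $K=K^*$. Let $\Pi_i$ project onto the inputs of the agents outside $\mathcal N_i^\kappa$, so that $F^i_s-F^*_s=B\Pi_iK^*_s$. Substitute (3) into $E^i_t$ and replace the factors $F^i_s$ by $F^*_s$ one at a time. The final expression vanishes, because $K^*$ is the NE.

Hence $E_t^i$ is block row $i$ of a sum of at most $2T^2$ products $M_1\Pi_iM_2$ with $|M_1|_\Psi,|M_2|_\Psi\le C^T$. Block row $i$ of $M_1\Pi_i$ has norm $|\cdot|$ at most $\Psi^\kappa|M_1|_\Psi$. This gives $|E_t|\le C^T\Psi^\kappa$. The same argument bounds $\Phi_t-\Phi_t^*$, whose block row $i$ has the one additional term $-(B^i)^\top P^i_{t+1}B\Pi_i$.

Now perturb the later gains, and expand a product of $s$ consecutive matrices (2) in powers of the perturbations. By Assumption 3, it differs from its value at $K^*$ by at most

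$$
L\lambda^s\big(e^{L|B|\Delta/\lambda}-1\big)\le C\lambda^s\Delta. \tag{4}
$$

The products in (3) have lengths $0,\dots,\tau-1$. So $P^i_{t+1}$ changes by at most $C\Gamma_\tau\Delta$, and so does each block row of $E_t$ and $\Phi_t$. ∎

**Proof for Theorem 3:** We construct $K^\kappa$ backward in time. Let $\Delta_\tau$ be the sum of $|K^\kappa_s-K_s^*|$ over the last $\tau$ stages, and put $e_\tau=\rho+C\Gamma_\tau\Delta_{\tau-1}$.

Suppose $\Delta_{\tau-1}\le1$ and $2\eta Le_\tau\le(1-\alpha)/2$. Lemma 4 and an expansion in powers of $\Phi_t-\Phi^*_t$ give

$$
|(I-2\eta\Phi_t)^s|\le L(\alpha+2\eta Le_\tau)^s\le L\Big(\frac{1+\alpha}2\Big)^s .
$$

Thus $\Phi_t^{-1}=2\eta\sum_{s\ge0}(I-2\eta\Phi_t)^s$ has norm at most $C$. The equation $E_t=0$ therefore has a unique solution, and $|K^\kappa_t-K^*_t|\le Ce_\tau$. Since $\Gamma_\tau\ge1$,

$$
\Delta_\tau+\rho\le C\,\Gamma_\tau(\Delta_{\tau-1}+\rho).
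$$

Iterating, and using $\Gamma_T\le C^T$, bounds every $\Delta_\tau$ and $e_\tau$ by $C^TG_T\Psi^\kappa$. For large $C_0$, the hypothesis $\epsilon_\kappa\le1$ then ensures both smallness conditions at every step. Lemma 2 gives uniqueness and convergence.

For the costs, apply (3) and (4) to the true closed loop, with $\alpha$ in place of $\lambda$. The true value matrices change by at most $C\Delta_T$. The bound follows because $J^i$ is the sum of their traces against $\Sigma_0$ at time $0$ and against $W$ at times $1,\dots,T$.

For the last claim, let $\Delta$ be the maximum of the later errors instead of their sum. If $a$ and $\Delta$ are small, every factor $F^i_s$ has norm at most $1/2$, so all the sums above converge geometrically. We obtain

$$
\rho=C\Psi^\kappa,\qquad |\Phi_t-\Phi_t^*|\le\rho+C\Delta,\qquad |E_t|\le\rho+Ca\Delta,
$$

where the factor $a$ comes from the final $F^i_t$ in $E^i_t$. Hence $|K^\kappa_t-K^*_t|\le C\rho+\Delta/2$, and by induction all errors are at most $2C\rho$. ∎

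### 3.2. A Matching Lower Bound

**Theorem 5** *Fix $\lambda>0$ and $\psi\in(0,1)$. There are constants $D,\nu,L,\alpha,\eta$ and, for each $\kappa\ge2$, a game on a path of $\kappa+3$ agents, such that the following hold for every $T\ge2$.*

1. *Assumptions 1–3 hold, and $A$ has spectral radius $\lambda$.*
2. *The $\kappa$-equilibrium is unique, and Algorithm 1 converges to it for all sufficiently small step sizes.*
3. *With $\delta:=2^{T-2}\lambda^3\psi^{\kappa-1}G_T$,*
$$
\|K_0^\kappa-K^*_0\|\ge\delta,\qquad J^i(K^\kappa)-J^i(K^*)\ge\delta^2\quad\text{for every agent } i.
$$

The game has agents $0,\dots,\kappa+2$, in this order along the path. Suppressing time, we write $u_j$ for the scalar input of agent $j$ and use a superscript $+$ for the next state before noise. With $b=\max\{1,2/\lambda\}$, the dynamics are

$$
\begin{aligned}
p^+&=\lambda p+b(u_0+u_1), & m^+&=\lambda p, & z^+&=u_1,\\
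p'^+&=\lambda p'+b(u_{\kappa+1}+u_{\kappa+2}), & m'^+&=\lambda p', & z'^+&=u_{\kappa+1},\\
y_j^+&=u_j\quad(2\le j\le\kappa), & v^+&=\lambda(m+y_2).
\end{aligned}
$$

We take $R^i=1$ and $\Sigma_0=W=I$. The states and state costs are assigned as follows.

| Agent | Owns | State cost $x^\top Q^ix$ |
|---|---|---|
| $0$ | $z$ | $4\lVert x\rVert^2-\big((p-m)/b-z\big)^2$ |
| $1$ | $p,m$ | $\lVert x\rVert^2$ |
| $2$ | $y_2,v$ | $\lVert x\rVert^2-y_2^2+(y_2-\lambda^2m)^2$ |
| $3\le j\le\kappa$ | $y_j$ | $\lVert x\rVert^2-y_j^2+(y_j-2\psi y_{j-1})^2$ |
| $\kappa+1$ | $p',z'$ | $\lVert x\rVert^2-z'^2+(z'-2\psi y_\kappa)^2$ |
| $\kappa+2$ | $m'$ | $4\lVert x\rVert^2-\big((p'-m')/b-z'\big)^2$ |

We call agents $0$ and $\kappa+2$ the *guards*, since they will reset $p$ and $p'$ to zero. Agents $2,\dots,\kappa$ relay a faint signal, at the last step only. Agents $1$ and $\kappa+1$ account for each other, but neither accounts for the other's guard.

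**Lemma 6** *The NE and the $\kappa$-equilibrium are unique. Let $\tau=T-t$. In both profiles:*

- *the guards enforce $p^+=p'^+=0$;*
- *for $\tau=1$, $u_1=0$ and $u_j=\frac12\lambda^3\psi^{j-2}p$ for $2\le j\le\kappa+1$;*
- *for $\tau\ge2$, $u_2=\dots=u_\kappa=0$.*

*For $\tau\ge2$, the NE has $u_1=u_{\kappa+1}=0$. The $\kappa$-equilibrium has*

$$
(u_1,u_{\kappa+1})=\begin{cases}(0,\ \delta_\tau p)&\tau\text{ odd},\\ (\delta_\tau p',\ 0)&\tau\text{ even},\end{cases} \tag{5}
$$

*where $\delta_1=\frac12\lambda^3\psi^{\kappa-1}$ and $|\delta_{\tau+1}|\ge2\Gamma_\tau|\delta_\tau|$.*

**Proof** The equation $E^i_t=0$ says that, at every state, $u_i$ minimizes $u_i^2+\hat x^\top P^i_{t+1}\hat x$, where $\hat x$ is the next state predicted by agent $i$. At radius $\kappa$, the only wrong predictions are these:

- agent $0$ predicts $\hat p'=\lambda p'$ and $\hat z'=0$;
- agent $\kappa+2$ predicts $\hat p=\lambda p$ and $\hat z=0$;
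- agent $1$ predicts $\hat p'=\lambda p'+bu_{\kappa+1}$;
- agent $\kappa+1$ predicts $\hat p=\lambda p+bu_1$.

Since $u_0=(p^+-m^+)/b-z^+$, and likewise at the other end, each guard satisfies

$$
u_i^2+\hat x^\top Q^i\hat x=4\|\hat x\|^2. \tag{6}
$$

*Induction hypothesis.* We show by induction on $\tau\ge0$ that

$$
x^\top P^i_{T-\tau}x=x^\top Q^ix+\mathbf 1_{\tau\ge1}\,c_i\lambda^2(m+y_2)^2+U^i_\tau(p,p'). \tag{7}
$$

Here $c_i=4$ for the guards and $c_i=1$ otherwise. Each $U^i_\tau$ is a positive semidefinite quadratic form, and for the guards it has no $pp'$ term. Write

$$
\begin{aligned}
p^2+p'^2+U^1_\tau&=k_\tau p^2+2h_\tau pp'+H_\tau p'^2,\\
p^2+p'^2+U^{\kappa+1}_\tau&=k'_\tau p'^2+2h'_\tau pp'+H'_\tau p^2 .
\end{aligned}
$$

The hypothesis also states that $h_\tau=0$ for even $\tau$ and $h'_\tau=0$ for odd $\tau$. It holds at $\tau=0$ with $U_0^i=0$.

*The stage equations.* With $\tau$ decisions left, (6) and (7) reduce the guards' conditions to $p^+=0$ and $p'^+=0$. The other conditions are

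$$
\begin{aligned}
2u_1+bk_{\tau-1}p^++bh_{\tau-1}(\lambda p'+bu_{\kappa+1})&=0,\\
2u_{\kappa+1}-2\psi u_\kappa+bk'_{\tau-1}p'^++bh'_{\tau-1}(\lambda p+bu_1)&=0,\\
2u_2-\lambda^3p+\mathbf 1_{\tau\ge2}\,\lambda^2(u_2+\lambda p)&=0,\\
2u_j-2\psi u_{j-1}&=0\qquad(3\le j\le\kappa).
\end{aligned} \tag{8}
$$

The last two lines give the stated relay inputs. As $h_{\tau-1}h'_{\tau-1}=0$, the first two lines then have a unique solution. It has the form (5), with the stated $\delta_1$ and with

$$
\delta_\tau=-\tfrac12b\lambda\,(h_{\tau-1}+h'_{\tau-1})\qquad(\tau\ge2). \tag{9}
$$

*The value matrices.* Substitute this solution into each agent's objective, using (6) for the guards. The coordinate $v^+$ produces the middle term of (7). The other terms depend only on $(p,p')$, and a mixed term can arise only from the wrong predictions of agents $1$ and $\kappa+1$. These contribute

$$
H_{\tau-1}(\lambda p'+bu_{\kappa+1})^2\qquad\text{and}\qquad H'_{\tau-1}(\lambda p+bu_1)^2,
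$$

respectively. This closes the induction, with

$$
(h_\tau,h'_\tau)=\begin{cases}(b\lambda H_{\tau-1}\delta_\tau,\ 0)&\tau\text{ odd},\\(0,\ b\lambda H'_{\tau-1}\delta_\tau)&\tau\text{ even}.\end{cases} \tag{10}
$$

The same terms give $H_\tau\ge1+\lambda^2H_{\tau-1}$, and likewise for $H'$. Hence $H_{\tau-1},H'_{\tau-1}\ge\Gamma_\tau$. Now (9), (10) and $b\lambda\ge2$ give $|\delta_{\tau+1}|\ge2\Gamma_\tau|\delta_\tau|$.

For the NE, all predictions are correct, so every agent predicts $p^+=p'^+=0$. The same induction applies with $h_\tau=h'_\tau=0$ throughout. ∎

**Proof for Theorem 5:** For either profile, group the agents into the two end pairs and the relays. By (8) and $hh'=0$, the matrix $\Phi_t$ is block triangular for a suitable order of the three groups. The relay block is bidiagonal, with diagonal entries in $[2,2+\lambda^2]$ and subdiagonal entries $-2\psi$. With the guard listed first, each end block has the form

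$$
\begin{pmatrix}g&g\\ b^2k&2+b^2k\end{pmatrix},\qquad g\ge4b^2,\quad k\ge1,
$$

and so has positive real eigenvalues. Lemma 2 gives statement 2.

We turn to statement 1. Assumption 1 with $D=2$ and the spectral radius of $A$ can be read off the construction. The decay of $K^*$ follows from Lemma 6.

Before the last step, only the guards act at the NE. Whichever agents are switched off, we have $p^+\in\{0,\lambda p\}$ and $p'^+\in\{0,\lambda p'\}$. The only other transitions are $p\to m\to v$, $y_2\to v$ and $p'\to m'$, each with weight $\lambda$. The last step contributes one bounded factor, so Assumption 3 holds. With both guards active, any product of four consecutive closed-loop matrices vanishes.

It remains to bound the powers of $I-2\eta\Phi^*_t$. At the NE, the forms $U^i_\tau$ are bounded uniformly in $\kappa$ and $\tau$, because $p^+=p'^+=0$. The end blocks thus lie in a compact family, and their powers decay uniformly for a small fixed $\eta$. For the relay block, row sums weighted by $\psi^{-d/2}$ bound the entries of the $s$-th power by

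$$
\big(1-4\eta(1-\sqrt\psi)\big)^s\,\psi^{d(i,j)/2}.
$$

The only coupling between blocks is the entry $\Phi^*_t(\kappa+1,\kappa)=-2\psi$, which adds at most a factor $Cs$. Assumption 2 follows.

For statement 3, Lemma 6 gives $|\delta_T|\ge\delta$, and $\delta_T$ is an entry of $K_0^\kappa-K_0^*$. Under a common noise sequence, the two profiles generate the same states except for $z$ and $z'$. At each step with $\tau\ge2$, one of $z^+,z'^+$ changes from zero to a variable of variance $\delta_\tau^2$. By (6) for the guards, and by the table and $y_\kappa^+=0$ for the others, this raises every agent's expected cost by at least $\delta_\tau^2$. ∎

We can now state the main result. Fix $\lambda$ and $\psi$, and consider all games satisfying Assumptions 1–3 with the constants of Theorem 5, or with larger $L$ and $\alpha<1$. Let $\kappa_\epsilon(T)$ be the least radius from which onward Algorithm 1 converges to within $\epsilon$ of the NE gains in every such game of horizon $T$.

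**Corollary 7** *For fixed $\epsilon\in(0,1]$, as $T\to\infty$,*

$$
\kappa_\epsilon(T)=
\begin{cases}
\Theta(T),&\lambda<1,\\[2pt]
(1+o(1))\,\dfrac{T\log T}{\log(1/\psi)},&\lambda=1,\\[8pt]
(1+o(1))\,\dfrac{T^2\log\lambda}{\log(1/\psi)},&\lambda>1.
\end{cases}
$$

**Proof** For every $\Psi\in(\psi,1)$ and all large $T$, Theorems 3 and 5 give

$$
\frac{\log G_T+T\log2-O(1)}{\log(1/\psi)}\le\kappa_\epsilon(T)\le\frac{\log G_T+O(T)}{\log(1/\Psi)} .
$$

In the three cases, $\log G_T$ equals $\Theta(T)$, $\log((T-1)!)$ and $T^2\log\lambda+O(T)$. Let $T\to\infty$, and then let $\Psi\downarrow\psi$. ∎

A single network can defeat a whole range of radii. Place the games for $\kappa=2,\dots,M$ end to end without coupling, and extend each $Q^i$ by the identity. Started from zero gains, Algorithm 1 acts on each piece separately, so the lower bound applies to any limit at every radius in this range.

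Theorem 5 contradicts Theorems 7 and 8 of Shibl et al. (2025) under their literal hypotheses. In terms of their constants, which we call $L_0$ and $\alpha_0$, these include

$$
\|A\|,\|B^i\|,\|Q^i\|,\|R^i\|\le L_0,\qquad Q^i\succeq \frac{L_0^3(1+L_0^2)}{(1-\alpha_0)^2}I .
$$

Take $\lambda=1/100$, $L_0=1/20$ and $\alpha_0=1/2$. Then $\|A\|=\sqrt2\lambda\le L_0\alpha_0$, so their stabilizability and detectability conditions hold with zero gain. Also $I/6\preceq Q^i\preceq6I$. Multiplying all costs by $L_0/6$ and rescaling all inputs by a fixed factor meets the displayed bounds and keeps $R^i$ bounded below. The errors change only by constant factors, so they remain unbounded in $T$ for every $\kappa\ge2$.

Algorithm 1 does not force the gains themselves to be local. For $\lambda\ge1$, doing so leaves the lower bounds of Corollary 7 intact for small $\epsilon$.

**Proposition 8** *Modify Algorithm 1 by holding $K_t(i,j)$ at zero whenever $d(i,j)>\kappa$. In the game of Theorem 5, the modified iteration has a unique fixed point $K$, and*

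$$
\max_t\|K_t-K^*_t\|\ge\min\{c,\ c^T\psi^\kappa G_T\}.
$$

**Proof** Repeat the induction of Lemma 6, solving for one column of $K_t$ at a time. The columns other than those of $p$ and $p'$ still vanish, since the principal submatrices of $\Phi_t$ are invertible. In the column of $p'$, the equation $u_0=0$ replaces $p^+=0$. In the column of $p$, the equation $u_{\kappa+2}=0$ replaces $p'^+=0$.

The pattern (5) persists, with $\delta_1=\lambda^3\psi^{\kappa-1}/(2+b^2)$. Now $p^+=b\delta_\tau p'$ for even $\tau$, and $p'^+=b\delta_\tau p$ for odd $\tau$. For the agent acting in (5) and for its guard, $\hat p$ and $\hat p'$ are multiples of the same variable. They create no mixed term, so (7) and (10) remain valid.

For odd $\tau<T$, we still have $H_\tau\ge1+\lambda^2H_{\tau-1}$, and

$$
\begin{aligned}
(2+b^2k_\tau)\,\delta_{\tau+1}&=-b\lambda h_\tau,\\
k_\tau&\le C+\delta_\tau^2+(b/\lambda)|h_\tau\delta_\tau|,\\
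H_{\tau+1}&\ge1+\lambda^2H_\tau+2b\lambda h_\tau\delta_{\tau+1}.
\end{aligned}
$$

The same relations hold with primes for even $\tau$.

We may assume $|\delta_\tau|\le c$ for $2\le\tau\le T$, since otherwise the claim holds. For small $c$, the first two relations give $k_\tau\le C$. The last term of the third relation equals $-2(2+b^2k_\tau)\delta_{\tau+1}^2$, which is then at least $-1/2$. Hence $H_{\tau-1},H'_{\tau-1}\ge\Gamma_\tau/2$. The first relation and (10) now give $|\delta_{\tau+1}|\ge c\,\Gamma_\tau|\delta_\tau|$. ∎

### 3.3. A Tapered Algorithm

The factor $G_T$ arises because agents keep distant states in their models after removing the controllers of those states. Simply deleting those states offers no guarantee of stability, since a principal submatrix of a stable matrix can be unstable. We fade them out instead, in the spirit of the absorbing layers used in wave simulation (Israeli and Orszag, 1981).

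> **Algorithm 2.** Fix a width $r\ge1$. Let $\Theta_i$ multiply the state of agent $j$ by $\min\{1,\max\{0,(\kappa-d(i,j))/r\}\}$. Run Algorithm 1 with (2) replaced by
> $$F^i_t=\Theta_i\Big(A-\sum_{j\in\mathcal N_i^\kappa}B^jK^j_t\Big).$$

This uses the same information as Algorithm 1.

**Theorem 9** *Let Assumptions 1 and 2 hold and fix $\Psi\in(\psi,1)$. There are constants $r$ and $C_0$ such that the conclusions of Theorem 3 hold for Algorithm 2 and its fixed point whenever $\epsilon_\kappa:=C_0^T\Psi^\kappa\le1$. In particular, a radius of $O(T+\log(1/\epsilon))$ gives accuracy $\epsilon$ in the gains, whether or not $A$ is stable.*

**Proof for Theorem 9:** Since $B$ has bandwidth one, $\Theta_iB^j=0$ for $j\notin\mathcal N_i^\kappa$. Thus $F^i_t=\Theta_iF^*_t$ at $K^*$. The weights change by at most $1/r$ per hop and $F_t^*$ decays exponentially, so

$$
|\Theta_iF_t^*-F_t^*\Theta_i|\le C/r .
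$$

Choose $\ell$ with $L\alpha^\ell\le1/4$. In a product of $\ell$ consecutive factors, moving every $\Theta_i$ to the left gives

$$
|F^i_{t+\ell:t}|\le|\Theta_i^\ell F^*_{t+\ell-1}\cdots F^*_t|+C_\ell/r\le\tfrac14+C_\ell/r ,
$$

where $C_\ell$ does not depend on $r$. Take $r\ge4C_\ell$. The tapered matrices then satisfy Assumption 3 with rate $2^{-1/\ell}<1$ and a larger constant. For this rate, $G_T\le C^T$.

In the first part of Lemma 4, use $F^i_t-F^*_t=-(I-\Theta_i)F^*_t$, and let $I-\Theta_i$ play the role of $\Pi_i$. It vanishes within distance $\kappa-r$ of $i$, so $\rho\le C^T\Psi^{\kappa-r}$. The remaining steps in the proofs of Lemma 4 and Theorem 3 are unchanged. ∎

## 4. Numerical Example

Take the game of Theorem 5 with $\psi=1/2$, so that the equilibrium gains along the relay halve with every hop. The table gives the largest radius at which the theorem guarantees a gain error of at least $1$ and a cost increase of at least $1$ for every agent. The entries are evaluated from the formula for $\delta$ and involve no simulation.

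| | $T=5$ | $T=10$ | $T=20$ | $T=50$ |
|---|---|---|---|---|
| $\lambda=1/2$ | 2 | 9 | 23 | 65 |
| $\lambda=1$ | 8 | 27 | 75 | 257 |
| $\lambda=2$ | 20 | 87 | 371 | 2423 |

For $\lambda=2$, $T=10$ and $\kappa=87$, the path has 90 agents, and only four of them ignore anyone. Deleting the blocks of $K^*$ beyond 87 hops changes a single entry, of size $2^{-84}$. Treating the agents beyond 87 hops as passive changes a gain by more than $1$.

## 5. Conclusion & Future Work

Exponential decay of the equilibrium gains does not justify treating distant players as passive at a fixed radius. The worst-case radius grows like $T$, $T\log T$ or $T^2$, according to whether the partly uncontrolled network is stable, marginal or unstable. Tapering reduces it to $O(T)$ in all three cases.

Our lower bound uses a game designed to be exactly solvable, and we have not determined whether homogeneous lattices show the same growth. We also leave open whether another local model achieves a radius independent of $T$ under Assumptions 1 and 2.
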